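\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[top=3cm,bottom=3cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fr}{\boldsymbol{r}}
\newcommand{\fb}{\boldsymbol{b}}
\newcommand{\fx}{\boldsymbol{x}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{sp}

\begin{document}

\title[Dimension-free GMRES bounds from eigenvalues]{Dimension-free GMRES bounds from eigenvalues for multiple saddle-point matrices with randomly perturbed block-triangular preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

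\begin{abstract}
We ask whether eigenvalues control GMRES for symmetric, block-tridiagonal multiple saddle-point systems of order $n$, with $N+1$ blocks and an inexact block-triangular preconditioner. In general they do not, even for two well-conditioned blocks. We prove that they do after a structured random perturbation, of relative size $\gamma$, of the leading block alone. For a Gaussian right-hand side and any fixed residual polynomial of degree $k$, the classical eigenvalue bound holds after $k+N$ steps, with probability $1-\delta$, when the eigenvector condition number is replaced by $Ck^5/(\gamma\delta^3)$. Residuals are measured in the norm given by the diagonal blocks of the preconditioner, and $C$ depends on $N$ and on spectral equivalence constants, but not on $n$. With the factor $Cn^2/(\gamma\delta)$, the bound holds for all polynomials and right-hand sides at once. If the trailing diagonal blocks of the system vanish, the expected eigenvector condition number is at most $Cn^2/\gamma$.
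\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the convergence of GMRES for the multiple saddle-point system
\begin{equation}\label{system}
\cA\fx=\fb,\qquad
\cA=\begin{bmatrix}
A_0&B_1^\top&&\\
B_1&-A_1&\ddots&\\
&\ddots&\ddots&B_N^\top\\
&&B_N&(-1)^NA_N
\end{bmatrix}\in\R^{n\times n},\qquad N\ge1 .
\end{equation}
The blocks $A_j\in\R^{n_j\times n_j}$ are symmetric positive semi-definite, $A_0$ is definite, and every $B_j$ has full row rank. Systems of this form occur in PDE-constrained optimization and in poroelasticity, among other areas \cite{SZ,PP,BFM}.

They are often solved with a block-triangular preconditioner $\cP$ built from approximate Schur complements. The eigenvalues of $T=\cP^{-1}\cA$ were located in \cite{Sim} for $N=1$, in \cite{Balani,BFM} for $N=2$, and by Bergamaschi, Bergamaschi and Pearson \cite{BBP} for every $N$. Such results are linked to convergence by the bound \cite{SS}
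\begin{equation}\label{classical}
\|\fr_k\|\le\kappa_V(T)\,\max_{\lambda\in\spec T}|p(\lambda)|\;\|\fr_0\|,\qquad \deg p\le k,\quad p(0)=1,
\end{equation}
where $\fr_k$ is the GMRES residual and $\kappa_V(T)$ is the least condition number of an eigenvector matrix. The authors of \cite{BBP} note that an estimate for $\kappa_V(T)$ is missing. They report that it was often moderate in experiments, and that iteration counts correlated with the square root of the ratio of the extreme real eigenvalues. For general matrices, however, any spectrum is compatible with any nonincreasing convergence curve \cite{GPS}.

Existing convergence proofs for inexact block-triangular preconditioners mostly take one of two other routes. The first estimates a norm or a field of values \cite{KS,LW,Notay,CG}. It gives a rate in terms of equivalence constants, which does not respond to the actual position of the eigenvalues. The second imposes a scaling of the blocks that makes $T$ self-adjoint in a suitable inner product \cite{BP,GLR}, and so excludes complex eigenvalues.

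A separate line of work, started by Davies \cite{Davies}, shows that a random perturbation makes the eigenvector condition number of any matrix polynomial in $n$. This is known for dense complex perturbations \cite{BKMS}, dense real ones \cite{JSS,BGKS}, and complex perturbations of $n^{1+\epsilon}$ randomly placed entries \cite{SSZ}; the last paper includes an application to GMRES. These perturbations destroy the symmetry and the block structure of \eqref{system}, and the resulting constants grow with $n$.

We show that, for \eqref{system}, a much more restricted perturbation gives a bound that does not grow with $n$. We perturb only the leading block of $\cP$, or only that of $\cA$, by a relative amount $\gamma$. The perturbation is symmetric, has $O(n)$ real parameters, and is diagonal in the simplest case. Our main result, Theorem \ref{main}, is that for each fixed $p$ as in \eqref{classical} and a Gaussian right-hand side,
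\begin{equation}\label{intro}
\|\fr_{k+N}\|\le \text{const}\cdot\frac{k^5}{\gamma\,\delta^3}\,\max_{\lambda\in\spec T}|p(\lambda)|\;\|\fr_0\|\qquad\text{with probability at least }1-\delta .
\end{equation}
Both sides refer to the same perturbed matrix, and the norm is that of the diagonal blocks of the preconditioner. The constant depends only on $N$ and on the spectral equivalence constants of Section \ref{sec:prec}. The approximate Schur complements need not be accurate or specially scaled. We also estimate the factor left open in \cite{BBP}: if $A_1,\dots,A_N$ vanish, then $\Ex\,\kappa_V(T)=O(n^2/\gamma)$, and a weighted form of this holds in general. Examples show that neither the perturbation nor the randomness of the right-hand side can be omitted from \eqref{intro}.

Nothing similar is true for general matrices, since a diagonal perturbation of size $\gamma$ moves the eigenvalues of a long Jordan block by at most $\gamma$. We rely on two features of \eqref{system} that appear in \cite[Sec.~3]{BBP}. One is a scaling of the block rows by powers of $1-\lambda$, which goes back to Young's consistent orderings \cite{Young}. The other is forward substitution from the first block. Together they reduce the resolvent of $T$ to a complex \emph{symmetric} matrix. The central new tool, Lemma \ref{det}, is a determinant inequality for random diagonal perturbations of such matrices.

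Section \ref{sec:prec} defines the preconditioner and its perturbation and carries out the reduction. Section \ref{sec:example} gives an unperturbed example in which the eigenvalues mislead. Section \ref{sec:vectors} treats the eigenvectors. Section \ref{sec:det} contains three analytic lemmas, from which Section \ref{sec:gmres} derives \eqref{intro} and a conditional square-root law. Section \ref{sec:conc} concludes.

\section{Block-triangular preconditioner and its perturbation}\label{sec:prec}

Given symmetric positive definite matrices $\widehat S_0,\dots,\widehat S_N$, let
\[
\cP=\begin{bmatrix}
\widehat S_0&B_1^\top&&\\
&-\widehat S_1&\ddots&\\
&&\ddots&B_N^\top\\
&&&(-1)^N\widehat S_N
\end{bmatrix},\qquad \cD=\diag(\widehat S_0,\dots,\widehat S_N).
\]
As in \cite{BBP}, put $E_j=\widehat S_j^{-1/2}A_j\widehat S_j^{-1/2}$ and $R_j=\widehat S_j^{-1/2}B_j\widehat S_{j-1}^{-1/2}$. Choose $0<\alpha\le1\le\beta$ such that
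\begin{equation}\label{equiv}
E_0\succeq\alpha I,\qquad E_j\preceq\beta I\quad(0\le j\le N),\qquad \alpha I\preceq R_jR_j^\top\preceq\beta I\quad(1\le j\le N).
\end{equation}

\begin{Definition}\label{model}
Let $X=\widehat S_0^{-1}$ (case P) or $X=A_0$ (case A). Let $0<\gamma\le\frac12$ and $0<\eta\le1$, and let $F\in\R^{n_0\times m}$ satisfy $m\le\beta n$ and $\eta X\preceq FF^\top\preceq X$. The perturbed problem is obtained by replacing $X$ with
\[
X+\gamma F\diag(\omega_1,\dots,\omega_m)F^\top
\]
and keeping all other blocks. The $\omega_i$ are independent, and each is the real part of a uniformly distributed point of the annulus $\frac12\le|\zeta|\le1$.
\end{Definition}

We use two properties of this distribution. Its density on $[-1,1]$ is at most $1$. Also, $\omega_i=a_i\cos\xi_i$, where $\xi_i$ is uniform on $[0,2\pi)$ and independent of $a_i\in[\frac12,1]$.

In case P the linear system is unchanged, and applying the preconditioner costs one extra product with each of $F$ and $F^\top$. One obtains a mesh-independent $\eta$ from a diagonal $F$ when $A_0$ is a mass matrix, and from a scaled multilevel nodal system \cite{BPX} when $A_0$ is a finite element Laplacian. Case A covers, for instance, a grounded network Laplacian $A_0=FF^\top$ with random errors in its conductances.

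\medskip
\noindent\textbf{Notation.} We replace $\cA,\cP,\fb$ by $\cD^{-1/2}\cA\cD^{-1/2}$, $\cD^{-1/2}\cP\cD^{-1/2}$, $\cD^{-1/2}\fb$, using the unperturbed $\cD$, and we rescale $F$ accordingly. Then $\alpha\eta I\preceq FF^\top\preceq\beta I$. Norms are Euclidean in these variables, and $\sigma_\nu$ denotes the $\nu$-th largest singular value. We write $T=T(\omega)=\cP^{-1}\cA$. The vectors $\fr_k$ are the residuals of unrestarted GMRES, in exact arithmetic, for $T$ and $\fr_0=\cP^{-1}\fb$. In the original variables this is left-preconditioned GMRES in the $\cD$-norm. A \emph{Gaussian right-hand side} is a scaled $\fb$ that is standard Gaussian and independent of $\omega$. For compact $K\subset\Cc$ let
\[
\varepsilon_k(K)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in K}|p(\lambda)| .
\]
The letter $C$ denotes constants that depend only on $N,\alpha,\beta$, and $\delta\in(0,1)$.
\medskip

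For $\omega\in[-1,1]^m$ the perturbed block lies between $X/2$ and $3X/2$. By \eqref{equiv} and induction, the exact Schur complements of $\cA$ and their inverses have norm at most $C$. The block $LDL^\top$ factorization then gives $\|\cA^{\pm1}\|\le C$, and back substitution gives $\|\cP^{\pm1}\|\le C$. We fix $\Lambda=\Lambda(N,\alpha,\beta)$ with $\|T(\omega)^{\pm1}\|\le\Lambda$ on $[-1,1]^m$, and set
\[
\chi(\lambda,\omega)=\det(\lambda I-T(\omega)),\qquad Q(\lambda)=(1-\lambda)^N(\lambda I-T)^{-1}.
\]

\begin{Lemma}\label{reduction}
The matrix $T(\omega)$ is affine in $\omega$, and so extends to $\omega\in\Cc^m$. For each $\omega\in[-1,1]^m$ there is a rational $m\times m$ matrix function $\Gamma(\lambda)=\Gamma(\lambda)^\top$ such that, for $\lambda\notin\spec T(\omega)$,
\begin{align}
\chi(\lambda,\omega')&=\chi(\lambda,\omega)\,\det\bigl(I+\Gamma(\lambda)\diag(\omega'-\omega)\bigr)\qquad(\omega'\in\Cc^m),\label{ratio}\\
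\lambda\,Q(\lambda)&=(\gamma\eta)^{-1}\,U(\lambda)\Gamma(\lambda)V(\lambda)+W(\lambda).\label{factor}
\end{align}
Here $U,V,W$ are matrix polynomials whose degrees and coefficient norms are at most $C$. At a simple eigenvalue of $T(\omega)$, the function $\Gamma$ has at most a simple pole, with residue of rank at most one.
\end{Lemma}

\begin{proof}
Let $L=\cA-\lambda\cP$ and $G=L^{-1}$, so that $(\lambda I-T)^{-1}=-G\cP$. Let $I_j$ be block column $j$ of the identity, and let $S$ be the leading block of $\cP$. Thus $S=I$ in case A. Put $\mu=1-\lambda$ and $\Xi=\diag(I,\mu I,\dots,\mu^NI)$. The off-diagonal blocks of $L$ are $R_j$ and $\mu R_j^\top$, so $\Xi L$ is symmetric. Hence $\Xi G=\Xi(\Xi L)^{-1}\Xi$ is symmetric, and so is its leading block $G_{00}$. Define
\begin{equation}\label{Gamma}
\Gamma=\gamma F^\top(S+\lambda SG_{00}S)F\quad\text{(case P)},\qquad \Gamma=\gamma F^\top G_{00}F\quad\text{(case A)}.
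\end{equation}
The last assertion of the lemma holds for $G$, and therefore for $\Gamma$.

Only the first block row of $T$ depends on $\omega$, and in case P it is $S^{-1}$ times a fixed matrix. Thus
\[
T(\omega')-T(\omega)=\gamma I_0F\diag(\omega'-\omega)F^\top Y,
\]
where $Y=SI_0^\top T(\omega)$ in case P and $Y=I_0^\top$ in case A. Since $\cP I_0=I_0S$, in both cases $\gamma F^\top Y(\lambda I-T)^{-1}I_0F=-\Gamma$. Sylvester's determinant identity gives \eqref{ratio}.

Let $H_j$ be block row $j$ of $\Xi G$. Block row $j$ of $LG=I$, multiplied by $\mu^j$, reads
\[
R_{j+1}^\top H_{j+1}=\mu^jI_j^\top-L_{jj}H_j-\mu R_jH_{j-1},\qquad 0\le j<N,
\]
where the last term is absent for $j=0$. Each $R_{j+1}^\top$ has a left inverse of norm at most $\alpha^{-1/2}$. By induction, $\Xi G=U_1H_0+W_1$ with matrix polynomials $U_1,W_1$ of bounded degree and coefficients. By symmetry, $H_0=(\Xi GI_0)^\top=G_{00}U_1^\top+I_0^\top W_1^\top$. Therefore
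\[
\Xi G=U_1G_{00}U_1^\top+U_1I_0^\top W_1^\top+W_1 .
\]
Now $Q=-(\mu^N\Xi^{-1})(\Xi G)\cP$, and $\mu^N\Xi^{-1}$ is a polynomial. Finally, $F$ has a right inverse of norm at most $(\alpha\eta)^{-1/2}$, so \eqref{Gamma} can be solved for $\lambda G_{00}$. This gives \eqref{factor}.
\end{proof}

\section{Misleading eigenvalues}\label{sec:example}

Without a perturbation, the structure \eqref{system} and the bounds \eqref{equiv} do not tie GMRES to the spectrum.

\begin{Theorem}\label{example}
For every $\ell\ge1$ there is an unperturbed problem with $N=1$, $n_0=n_1=\ell$, $A_1=0$, $\alpha=\frac14$ and $\beta=\frac94$, for which $\spec T=\{1\}$ and the following hold.
\begin{enumerate}
\item[(a)] For some right-hand side, $\|\fr_k\|\ge\frac{\sqrt3}{2}\,2^{-k}\|\fr_0\|$ for all $k<\ell$.
\item[(b)] For a Gaussian right-hand side and fixed $k$, the probability that $\|\fr_k\|\ge\frac16\,2^{-k}\|\fr_0\|$ tends to $1$ as $\ell\to\infty$.
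\end{enumerate}
\end{Theorem}

\begin{proof}
Let $J$ be the shift with $Je_i=e_{i+1}$ and $Je_\ell=0$. Take
\[
B_1=B=I-\tfrac12J,\qquad A_0=I-\tfrac14J^\top J=B+B^\top-B^\top B,\qquad \widehat S_0=\widehat S_1=I .
\]
Then \eqref{equiv} holds, $\cP^{-1}=\cP$, and
\[
T=\begin{bmatrix}B+B^\top&B^\top\\-B&0\end{bmatrix},\qquad
T\begin{bmatrix}I\\-I\end{bmatrix}=\begin{bmatrix}I\\-I\end{bmatrix}B,\qquad
\begin{bmatrix}I&I\end{bmatrix}T=B^\top\begin{bmatrix}I&I\end{bmatrix}.
\]
So $T$ is similar to a block-triangular matrix with diagonal blocks $B$ and $B^\top$, and $\spec T=\{1\}$.

Write a residual polynomial as $p(\lambda)=\sum_{j\le k}q_j(1-\lambda)^j$, with $\sum q_j=1$. By Cauchy--Schwarz, $\sum|q_j|^24^{-j}\ge\frac34\,4^{-k}$. For $\fr_0=(e_1,-e_1)$ and $k<\ell$, this sum equals $\|p(T)\fr_0\|^2/\|\fr_0\|^2$, which proves (a).

For Gaussian $\fb=(b_0,b_1)$, the vector $g=[I\ \ I]\fr_0=b_0-\frac12J^\top b_1$ has independent entries, all but one of variance $\frac54$. The Gram matrix of $g,J^\top g,\dots,(J^\top)^kg$, divided by $\ell$, therefore tends to $\frac54I$ in probability. Uniformly in $p$,
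\[
\|p(T)\fr_0\|^2\ge\tfrac12\|p(B^\top)g\|^2\ge\bigl(\tfrac{15}{32}-o(1)\bigr)4^{-k}\ell .
\]
Since $\|\cP\|\le\frac52$, we have $\|\fr_0\|^2\le(\frac{25}{2}+o(1))\ell$, and (b) follows.
\end{proof}

\section{Conditioning of the eigenvectors}\label{sec:vectors}

From now on the problem is perturbed as in Definition \ref{model}. We write $\Pi_j$ for the spectral projector of an eigenvalue $\lambda_j$ of $T$. The next proof averages over one parameter at a time, as in Wegner's estimate \cite{Wegner}, and measures a curve by counting its intersections with lines, as in Spijker's lemma \cite{Spijker}.

\begin{Theorem}\label{vectors}
\begin{enumerate}
\item[(a)] Almost surely, every eigenvalue of $T$ other than $1$ is simple, and any Jordan block for the eigenvalue $1$ has order at most $N$. Moreover,
\[
\Ex\sum_{\lambda_j\ne1}|1-\lambda_j|^N\|\Pi_j\|\le\frac{Cn^2}{\gamma\eta}.
\]
\item[(b)] Suppose also that $\|(I-E_j)^{-1}\|\le\beta$ for $1\le j\le N$, as is the case if $A_1,\dots,A_N$ vanish. Then almost surely all eigenvalues are simple, and $\Ex\,\kappa_V(T)\le Cn^2/(\gamma\eta)$.
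\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Multiplicities.} The polynomial $\chi$ is monic in $\lambda$ and, by \eqref{ratio}, affine in each $\omega_i$. Write $\chi=\chi_0(\lambda)\chi_1(\lambda,\omega)$, where $\chi_0$ collects the irreducible factors that do not involve $\omega$. A factor that involves some $\omega_i$ cannot be repeated. Hence the discriminant of $\chi_1$ with respect to $\lambda$, and its resultant with $(\lambda-1)\chi_0$, are nonzero polynomials in $\omega$. Outside their zero set, which has measure zero, the roots of $\chi_1$ are simple eigenvalues different from $1$.

With $\partial_i=\partial/\partial\omega_i$, equation \eqref{ratio} and the symmetry of $\Gamma$ give
\begin{equation}\label{entries}
\Gamma_{ii}=\frac{\partial_i\chi_1}{\chi_1},\qquad \Gamma_{il}^2=\Gamma_{ii}\Gamma_{ll}-\frac{\partial_i\partial_l\chi_1}{\chi_1}\quad(i\ne l).
\end{equation}
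So $\Gamma$ has no pole at a root of $\chi_0$. Such a root is nonzero, and by \eqref{factor} it is not a pole of $Q$. It must therefore equal $1$, and the resolvent has a pole of order at most $N$ there.

\emph{Projectors.} At a root $\lambda_j$ of $\chi_1$, the residue of $\Gamma$ is symmetric of rank at most one. It thus equals $cc^\top$ for some $c\in\Cc^m$, and its norm is $\sum_i|c_i^2|$. By \eqref{entries}, $c_i^2=-\partial_i\lambda_j$. Taking residues in \eqref{factor}, and using $\Lambda^{-1}\le|\lambda_j|\le\Lambda$, we obtain
\begin{equation}\label{speed}
|1-\lambda_j|^N\|\Pi_j\|\le\frac{C}{\gamma\eta}\sum_{i=1}^m|\partial_i\lambda_j| .
\end{equation}

\emph{Length of the eigenvalue paths.} Fix all coordinates except $t=\omega_i$. For almost every such choice, only finitely many $t$ belong to the exceptional set above. Write $\chi=f(\lambda)+tg(\lambda)$, with $\deg g<\deg f=n$. Common roots of $f$ and $g$ do not move, so we may assume that $g\ne0$ and cancel the common factor. Each point of the plane is then visited for at most one $t$, and by only one moving eigenvalue unless $t$ is exceptional.

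All visited points lie in $|\lambda|\le\Lambda$ and on the curve $\operatorname{Im}(f\bar g)=0$. This is a proper real algebraic curve of degree less than $2n$, because $f/g$ is not constant. All but finitely many vertical lines meet it in at most $2n$ points. The total variation of the real parts of the eigenvalues is the integral of the number of crossings of these lines, so it is at most $4n\Lambda$. The same holds for the imaginary parts. Hence
\[
\int_{-1}^1\sum_j|\partial_i\lambda_j|\,dt\le8n\Lambda .
\]
Since $\omega_i$ has density at most $1$ and $m\le\beta n$, part (a) follows from \eqref{speed}.

\emph{Part (b).} At $\lambda=1$, the submatrix of $L$ formed by the blocks $1,\dots,N$ is block lower bidiagonal, with diagonal blocks $\pm(E_j-I)$. Its inverse is thus analytic and bounded by $C$ in a disc $|\lambda-1|\le1/C$. In that disc, the formula for a partitioned inverse gives $G=U_2G_{00}V_2+W_2$ with bounded analytic factors. So \eqref{factor} holds there with the resolvent in place of $Q$ and with bounded analytic $U,V,W$. Consequently $1$ is not a root of $\chi_0$, and \eqref{speed} holds in the disc without the weight $|1-\lambda_j|^N$. Outside the disc the weight is at least $1/C$.

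Finally, scale the eigenvector matrix so that its $j$-th column and the $j$-th row of its inverse both have norm $\|\Pi_j\|^{1/2}$. Taking Frobenius norms gives $\kappa_V(T)\le\sum_j\|\Pi_j\|$.
\end{proof}

The spectrum therefore determines the typical convergence curve, up to a polynomial factor and a delay of $N$ steps.

\begin{Corollary}\label{twosided}
With probability at least $1-\delta$, for all $k$ and all right-hand sides,
\[
\|\fr_{k+N}\|\le\frac{Cn^2}{\gamma\eta\delta}\,\varepsilon_k(\spec T)\,\|\fr_0\|.
\]
For a Gaussian right-hand side, with probability at least $1-\delta$, we have $\|\fr_k\|\ge C^{-1}(\delta/n)^{3/2}\varepsilon_k(\spec T)\|\fr_0\|$ for all $k$.
\end{Corollary}

\begin{proof}
By Theorem \ref{vectors}(a), $(I-T)^Np(T)=\sum_{\lambda_j\ne1}(1-\lambda_j)^Np(\lambda_j)\Pi_j$. Markov's inequality gives the upper bound. For the lower bound, choose a unit vector $w_j$ with $w_j^\top T=\lambda_jw_j^\top$ for each eigenvalue. Then $\|p(T)\fr_0\|\ge|p(\lambda_j)|\,|w_j^\top\fr_0|$. Given $\omega$, the real or the imaginary part of $w_j^\top\fr_0$ is Gaussian with variance at least $1/C$. So, with probability at least $1-\delta$, we have both $\min_j|w_j^\top\fr_0|\ge\delta/(Cn)$ and $\|\fr_0\|\le C\sqrt{n/\delta}$.
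\end{proof}

\begin{Remark}\label{lower}
The number $\kappa_V(T)$ can really grow with $n$. In case P, take $A_0=B_j=\widehat S_j=F=I$, and $A_j=0$ for $j\ge1$. Then $T$ is the direct sum of $n_0$ matrices $T_*(\gamma\omega_i)$ of order $N+1$. The unperturbed Schur complements are exact, so $T_*(0)$ is similar to a unit bidiagonal matrix with nonzero subdiagonal. For small $t$ we thus have $\|(T_*(t)-I)^N\|\ge1/C$, while the eigenvalues are within $C|t|^{1/(N+1)}$ of $1$. Some projector then has norm at least $|t|^{-N/(N+1)}/C$. With probability bounded below, $\min_i|\omega_i|\le1/n_0$, and hence
\[
\kappa_V(T)\ge C^{-1}(n/\gamma)^{N/(N+1)} .
\]
No dimension-free estimate can therefore be obtained from \eqref{classical}.
\end{Remark}

\section{Bounds for random determinants}\label{sec:det}

In this section $z=(z_1,\dots,z_m)$ has independent entries, uniformly distributed on the unit circle. The first lemma says that a complex symmetric matrix with large singular values must produce a large random determinant. Its proof uses a Hamilton--Jacobi inequality. The corresponding equation, for dense complex Gaussian perturbations in the limit of large dimension, is known in random matrix theory \cite{Burda,Hall}. Here symmetry yields an inequality in every dimension, for diagonal perturbations.

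\begin{Lemma}\label{det}
If $\Gamma=\Gamma^\top\in\Cc^{m\times m}$ and $\tau>0$, then
\[
\Ex\log\bigl|\det(I+\Gamma\diag z)\bigr|^2\ \ge\ \log\det(I+\tau\,\Gamma^*\Gamma)-4m\tau .
\]
\end{Lemma}

\begin{proof}
By Fatou's lemma the left-hand side is upper semicontinuous in $\Gamma$, so we may assume that $\Gamma$ is invertible. For $w\in\Cc^m$ and $y>0$, let
\[
Y=\Gamma^{-1}+\diag w,\qquad H=Y^*Y+y^2I,\qquad \psi(w,y)=\log\det H,\qquad d_i=y\,(H^{-1})_{ii}.
\]
Then $\partial_y\psi=2\sum_id_i$, and
\[
\frac{\partial^2\psi}{\partial w_i\,\partial\bar w_i}=(H^{-1})_{ii}\bigl(1-(YH^{-1}Y^*)_{ii}\bigr)=y^2(H^{-1})_{ii}\bigl((YY^*+y^2I)^{-1}\bigr)_{ii}=d_i^2 .
\]
The last equality holds because $Y=Y^\top$, so that $YY^*$ is the complex conjugate of $Y^*Y$.

Let $\zeta_1,\dots,\zeta_m$ be independent, with density $\frac2\pi(1-|\zeta|^2)$ on the unit disc. Then $\Ex(1-|\zeta_i|^2)^{-1}=2$. For a smooth function $f$ of one such variable, integration by parts gives
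\[
\Ex\bigl[\zeta\,\partial f+\bar\zeta\,\bar\partial f\bigr]=\Ex\bigl[(1-|\zeta|^2)\,\partial\bar\partial f\bigr].
\]
Put $\varphi(t,y)=\Ex\,\psi(\sqrt t\,\zeta,y)$. The last identity and the Cauchy--Schwarz inequality give, for $t>0$,
\[
\partial_t\varphi=\frac12\,\Ex\sum_i(1-|\zeta_i|^2)d_i^2\ \ge\ \frac{1}{4m}\Bigl(\Ex\sum_id_i\Bigr)^2=\frac{(\partial_y\varphi)^2}{16m}.
\]
Along the segment $y=\sqrt\tau(1-t)+\epsilon$, the derivative of $\varphi$ with respect to $t$ is therefore at least
\[
\frac{(\partial_y\varphi)^2}{16m}-\sqrt\tau\,\partial_y\varphi\ \ge\ -4m\tau .
\]
Thus $\varphi(1,\epsilon)\ge\varphi(0,\sqrt\tau+\epsilon)-4m\tau$. Letting $\epsilon\downarrow0$ and adding $\log|\det\Gamma|^2$ proves the inequality with $\zeta$ in place of $z$.

The determinant is affine in each variable, and the mean of $\log|c_0+c_1\zeta|$ over $|\zeta|=s$ is $\log\max\{|c_0|,s|c_1|\}$. Replacing the $\zeta_i$ by the $z_i$, one at a time, cannot decrease the expectation.
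\end{proof}

The second lemma bounds such means from above. It uses two classical results. By Vesentini's theorem \cite{Ves}, the logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic. By Weissler's inequality \cite{Wei}, a bounded holomorphic function $f$ on the unit disc satisfies $\|f(\cdot/\sqrt q)\|_{L^q}\le\|f\|_{L^1}$ for $q\ge1$, with normalized measure on the circle.

\begin{Lemma}\label{zerofree}
Let $\Phi$ be a polynomial on $\Cc^m$ of total degree at most $d$, with $\Phi(0)=1$. Suppose that, with probability greater than $\frac78$, the function $t\mapsto\Phi(tz)$ has no zero in $|t|<\varrho$. Then
\[
\Ex\log\Bigl|\Phi\Bigl(\frac{\varrho\,z}{2e\sqrt q}\Bigr)\Bigr|\le d\,e^{-q}\qquad\text{for all }q\ge1 .
\]
\end{Lemma}

\begin{proof}
Write $\Phi(tw)=\prod_{j=1}^d(1-t\mu_j(w))$ and $R(w)=\max_j|\mu_j(w)|$. Then $R$ is the spectral radius of a companion matrix with polynomial entries. So it is continuous and $\log R$ is plurisubharmonic. Also $R(tw)=|t|R(w)$.

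Weissler's inequality extends to continuous functions $h\ge0$ on the closed disc with $\log h$ subharmonic, since $h$ is dominated by the modulus of the outer function with boundary modulus $h+\epsilon$. Applying it to one variable at a time, with Minkowski's integral inequality, gives $\|R(z/\sqrt q)\|_{L^q}\le\|R(z)\|_{L^1}$. By homogeneity,
\[
\|R\|_{L^q}\le\sqrt q\,\|R\|_{L^1}.
\]
We may assume that $\|R\|_{L^1}>0$. The case $q=2$ and the Paley--Zygmund inequality show that $R>\frac12\|R\|_{L^1}$ with probability at least $\frac18$. By hypothesis, $R>1/\varrho$ has probability less than $\frac18$. Hence $\|R\|_{L^1}\le2/\varrho$.

With $s=\varrho/(2e\sqrt q)$ we obtain $\Ex(sR)^q\le e^{-q}$. Rotation invariance and Jensen's formula now give
\[
\Ex\log|\Phi(sz)|=\Ex\sum_j\log^+|s\mu_j(z)|\le d\,\Ex(sR)^q\le d\,e^{-q}.\qedhere
\]
\end{proof}

The third lemma lets us pass from real to complex perturbations. Estimating shifts of subharmonic functions through their Riesz measure is a standard device; see \cite{GS}.

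\begin{Lemma}\label{shift}
Let $v:\Cc^m\to\R$ be continuous, plurisubharmonic and $2\pi$-periodic in each variable, with $v(w)\le c+k\|\operatorname{Im}w\|_\infty$ for some constant $c$. Let $\xi$ be uniform on $[0,2\pi)^m$. If $w\in\Cc^m$ and $\|w\|_\infty\le\varrho\le\frac12$, then
\[
\Ex\,|v(\xi+w)-v(\xi)|\le C_0\,k\,\varrho\log(1/\varrho),
\]
where $C_0$ is an absolute constant.
\end{Lemma}

\begin{proof}
Fix $u\in\Cc^m$ and $s\in\{\pm1\}^m$. The formula $f(e^{\ii t})=v(u+ts)$ defines a subharmonic function on $\Cc\setminus\{0\}$. The function $f(\zeta)+k\log|\zeta|$ is bounded above near $0$, and is at most $2k\log|\zeta|+O(1)$ at infinity. It therefore extends to a subharmonic function of logarithmic growth, and \cite[Ch.~4]{HK}
\[
f(\zeta)+k\log|\zeta|=\text{const}+\int\log\frac{|\zeta-x|}{\max\{1,|x|\}}\,d\mu(x),\qquad \mu\ge0,\quad\mu(\Cc)\le2k .
\]
Let $t\in\Cc$ with $|t|\le\frac12$. For all $x\in\Cc$ and real $\theta$,
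\[
\Bigl|\log\frac{|e^{\ii(\theta+t)}-x|}{|e^{\ii\theta}-x|}\Bigr|\le\log\Bigl(1+\frac{2|t|}{|e^{\ii\theta}-x|}\Bigr)+\log\Bigl(1+\frac{2|t|}{|e^{\ii(\theta+t)}-x|}\Bigr).
\]
We have $|re^{\ii\theta}-x|\ge r|\theta-\arg x|/\pi$ when $|\theta-\arg x|\le\pi$. So the mean of the right-hand side over $\theta$ is $O(|t|\log(1/|t|))$, uniformly in $x$. Since $\xi+\theta s$ has the same distribution as $\xi$ modulo $2\pi$, it follows that
\[
\Ex\,|v(\xi+w'+ts)-v(\xi+w')|=O\bigl(k|t|\log(1/|t|)\bigr)\qquad\text{uniformly in }w'\in\Cc^m .
\]
Finally, write $w=\varrho\sum_{j\ge1}2^{-j}(s_j+\ii s_j')$ with $s_j,s_j'\in\{\pm1\}^m$, and add the estimates for the successive increments.
\end{proof}

\section{Dimension-free bounds for GMRES}\label{sec:gmres}

\begin{Theorem}\label{main}
Assume \eqref{equiv}, and let the problem be perturbed as in Definition \ref{model}. Let $k\ge1$, and let $p$ be a polynomial of degree at most $k$ that does not depend on $\omega$ or $\fb$. With probability at least $1-\delta$,
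\begin{equation}\label{frob}
\frac{1}{\sqrt n}\bigl\|(I-T)^Np(T)\bigr\|_F\le\frac{C\,k^4\log^2(2k/\delta)}{\gamma\eta\,\delta^2}\,\max_{\lambda\in\spec T}|p(\lambda)| .
\end{equation}
If $p(0)=1$ and the right-hand side is Gaussian, then with probability at least $1-\delta$,
\begin{equation}\label{gmres}
\|\fr_{k+N}\|\le\frac{C\,k^5}{\gamma\eta\,\delta^3}\,\max_{\lambda\in\spec T}|p(\lambda)|\;\|\fr_0\| .
\end{equation}
The constant $C$ depends only on $N$, $\alpha$ and $\beta$.
\end{Theorem}

\begin{proof}
We condition on the amplitudes $a_i$ and write $\omega(\xi)=(a_i\cos\xi_i)_i$, also for complex $\xi$. Fix $M_0>0$ and define
\[
v(\xi)=\log\max\Bigl\{M_0,\ \max_{\lambda\in\spec T(\omega(\xi))}|p(\lambda)|\Bigr\}.
\]
By Vesentini's theorem, and because $T$ is affine in $\omega$, this function satisfies the hypotheses of Lemma \ref{shift}. It suffices to prove \eqref{frob} with $M=e^{v(\xi)}$ in place of the maximum, and then to let $M_0\downarrow0$.

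\emph{Step 1: most small complex perturbations keep $p$ small on the spectrum.} For $\|u\|_\infty<1$, let $w(u)_i=-\ii\log(1+u_i)$. Set
\[
\varrho=\frac{c_0\,\delta}{k\log(2k/\delta)},
\]
where $c_0>0$ is a small absolute constant. Let $z$ be as in Section \ref{sec:det}, independent of $\xi$. Since $\|w(\varrho z)\|_\infty\le2\varrho$, Lemma \ref{shift} gives $\Ex_\xi\Ex_z|v(\xi+w(\varrho z))-v(\xi)|\le\delta/25$. Hence, outside a set of real $\xi$ of probability at most $\delta$,
\[
\Ex_z\,|v(\xi+w(\varrho z))-v(\xi)|\le\tfrac1{25}.
\]
We fix such a $\xi$ for Steps 2--4, and put $\omega=\omega(\xi)$ and $T=T(\omega)$.

The positive part of $v(\xi+w(tz))-v(\xi)$ is subharmonic in $t$. By the Poisson formula, its maximum over $|t|\le\varrho/2$ is at most three times its mean over $|t|=\varrho$. By rotation invariance of $z$, this maximum has expectation at most $\frac3{25}<\frac18$. Thus, with probability greater than $\frac78$ over $z$,
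\begin{equation}\label{stay}
|p|\le eM\quad\text{on the spectrum of }T\bigl(\omega(\xi+w(tz))\bigr),\quad\text{for all }|t|\le\varrho/2 .
\end{equation}

\emph{Step 2: singular values of the resolvent.} Fix $\lambda$ with $|p(\lambda)|\ge3M$, and let
\[
\omega_i'(u)=\omega(\xi+w(u))_i=\frac{a_i}{2}\Bigl(e^{\ii\xi_i}(1+u_i)+\frac{e^{-\ii\xi_i}}{1+u_i}\Bigr),\qquad
\Phi(u)=\frac{\chi(\lambda,\omega'(u))}{\chi(\lambda,\omega)}\prod_{i=1}^m(1+u_i).
\]
Since $\chi$ is affine in each $\omega_i$, the function $\Phi$ is a polynomial of degree at most $2m$, and $\Phi(0)=1$. By \eqref{stay}, Lemma \ref{zerofree} applies with radius $\varrho/2$. For $1\le\nu\le m$, take $q=\log(3m/\nu)$ and $s=\varrho/(4e\sqrt q)$. We obtain $\Ex\log|\Phi(sz)|\le\nu$.

For any $c,c'\in\Cc$, the polynomial $(1+u_i)(c+c'\omega_i'(u))$ has constant term $c+c'\omega_i$, and its coefficient of $u_i^2$ has modulus at least $|c'|/4$. By Jensen's formula, the mean of its log-modulus over $|u_i|=s$ is at least
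\[
\log\max\bigl\{|c+c'\omega_i|,\ |c'|s^2/4\bigr\}=\Ex\log\bigl|c+c'(\omega_i+s^2z_i/4)\bigr| .
\]
We apply this to one coordinate at a time and then use \eqref{ratio}. The result is
\[
\Ex\log\bigl|\det\bigl(I+\tfrac{s^2}{4}\Gamma(\lambda)\diag z\bigr)\bigr|\le\Ex\log|\Phi(sz)|\le\nu .
\]
Lemma \ref{det}, applied to $s^2\Gamma/4$ with $\tau=\nu/m$, now gives $\nu\log\bigl(1+\tau s^4\sigma_\nu(\Gamma)^2/16\bigr)\le6\nu$. Therefore
\[
\sigma_\nu(\Gamma(\lambda))\le C\varrho^{-2}\sqrt{m/\nu}\,\log(3m/\nu).
\]
Put $\Theta=1/(\gamma\eta\varrho^2)\ge1$ and $h_\nu=\sqrt{n/\nu}\,\log(3n/\nu)\ge1$. By \eqref{factor} and $m\le\beta n$,
\begin{equation}\label{Qbound}
\sigma_\nu(Q(\lambda))\le C\,\Theta\,h_\nu\qquad(1\le\nu\le n)
\end{equation}
whenever $|p(\lambda)|\ge3M$ and $1/(2\Lambda)\le|\lambda|\le3\Lambda$. If $|\lambda|\le1/(2\Lambda)$ or $2\Lambda\le|\lambda|\le3\Lambda$, then $\|Q(\lambda)\|\le C$ by a Neumann series, so \eqref{Qbound} holds whatever the value of $p(\lambda)$.

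\emph{Step 3: a short contour.} Let $\Omega=\{\lambda:|\lambda|\le3\Lambda,\ |p(\lambda)|\le4M\}$, and write its area as $9\pi\Lambda^2\theta$, with $0<\theta\le1$. A nonconstant $p$ takes each value at most $k$ times, so $\int_\Omega|p'|^2\le16\pi kM^2$. By the coarea formula and Cauchy--Schwarz,
\[
\int_{3M}^{4M}\operatorname{length}\{\lambda\in\Omega:|p(\lambda)|=y\}\,dy\le\int_\Omega|p'|\le CM\sqrt{k\theta}.
\]
Likewise, the length of $\Omega\cap\{|\lambda|=x\}$, averaged over $2\Lambda<x<3\Lambda$, is at most $C\theta$. We can thus choose $y\in(3M,4M)$ and $x\in(2\Lambda,3\Lambda)$ so that the set $O=\{|p|<y,\ |\lambda|<x\}$ has a piecewise smooth boundary of length at most $C\sqrt{k\theta}$. This set contains $\spec T$, so
\[
Z:=(I-T)^Np(T)=\frac1{2\pi\ii}\int_{\partial O}p(\lambda)\,Q(\lambda)\,d\lambda .
\]
On $\partial O$ we have $|p|\le4M$, and \eqref{Qbound} holds. The sum of the $\nu$ largest singular values is a norm, and $\sum_{j\le\nu}h_j\le6\nu h_\nu$. Estimating the integral in this norm and dividing by $\nu$ gives
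\begin{equation}\label{Zbound}
\sigma_\nu(Z)\le C\,\Theta M\sqrt{k\theta}\;h_\nu\qquad(1\le\nu\le n).
\end{equation}

\emph{Step 4: removing the logarithms of $n$.} We use the planar Remez inequality \cite{BG}: a real polynomial of degree $k$ that is bounded by $1$ on a fraction $\theta$ of a disc is bounded by $D=(8/\theta)^k$ on the whole disc. Applied to the real parts of unimodular multiples of $p$, it gives $|p|\le4MD$ for $|\lambda|\le3\Lambda$. Integration over $|\lambda|=3\Lambda$ then gives $\|Z\|\le CMD$.

We use this bound for $\nu\le n/D^2$, and \eqref{Zbound} for the other indices:
\[
\frac{\|Z\|_F^2}{n}\le CM^2+C\Theta^2M^2k\theta\sum_{n/D^2<\nu\le n}\frac{\log^2(3n/\nu)}{\nu}
\le CM^2+C\Theta^2M^2k^4\,\theta\log^3(8/\theta).
\]
The function $\theta\log^3(8/\theta)$ is bounded on $(0,1]$. Hence $\|Z\|_F/\sqrt n\le C\Theta Mk^2$, which is \eqref{frob}.

\emph{Step 5: the residual.} If $p(0)=1$, then $\|\fr_{k+N}\|\le\|Z\fr_0\|$. Moreover $\|\fr_0\|\ge\|\fb\|/C$, and
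\[
\Ex_{\fb}\,\frac{\|Z\cP^{-1}\fb\|^2}{\|\fb\|^2}=\frac{\|Z\cP^{-1}\|_F^2}{n}\le\frac{C\|Z\|_F^2}{n}.
\]
We apply Markov's inequality and \eqref{frob}, each with $\delta/2$. Since $\log^2(4k/\delta)\le C\sqrt{k/\delta}$, this gives \eqref{gmres}.
\end{proof}

Part (a) of the next corollary applies to any inclusion set chosen in advance. Part (b) concerns the sets considered in \cite{BBP}, a disc together with an interval. It gives a square-root bound of the kind observed there, provided that the disc stays away from the origin.

\begin{Corollary}\label{sets}
In the setting of Theorem \ref{main}, let the right-hand side be Gaussian, and let $K\subset\Cc$ be a fixed compact set.
\begin{enumerate}
\item[(a)] For each $k\ge1$, the probability that both $\spec T\subset K$ and
\[
\|\fr_{k+N}\|>\frac{Ck^5}{\gamma\eta\delta^3}\,\varepsilon_k(K)\,\|\fr_0\|
\]
is at most $\delta$.
\item[(b)] Let $K=[\lambda_-,\lambda_+]\cup\{|\lambda-1|\le\vartheta\}$, with $0<\lambda_-\le1$, $\lambda_+\ge2$ and $0\le\vartheta<1$. Put $\ell=(1-\vartheta)^{-2}\sqrt{\lambda_+/\lambda_-}$, and let $0<\epsilon<1$. The probability that $\spec T\subset K$ and that GMRES nevertheless needs more than
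\[
N+C\,\ell\,\log\frac{2\ell}{\gamma\eta\delta\epsilon}
\]
steps to reduce the residual by the factor $\epsilon$ is at most $\delta$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (a), apply \eqref{gmres} to a polynomial attaining $\varepsilon_k(K)$. For (b), it suffices to find $p_1$ of degree $O(\ell)$ with $p_1(0)=1$ and $|p_1|\le\frac12$ on $K$, and to apply \eqref{gmres} to a power of $p_1$.

Let $\mathcal C_d$ be the Chebyshev polynomial of degree $d$. The coefficients of $\mathcal C_d(1+u)$ are nonnegative and at most those of $\cosh(d\sqrt{2u})$. Let $f$ be the Chebyshev residual polynomial for $[\lambda_-,\lambda_+]$ of degree $d=\lceil\sqrt{\lambda_+/\lambda_-}\,\rceil$. Then $|f|\le2e^{-2}<\frac12$ on the interval. On the disc, the argument of $\mathcal C_d$ is within $8/\lambda_+$ of $1$, so $|f|\le\exp(8/\sqrt{\lambda_-})$.

Next let $s=(1-\vartheta)/2$, $j=\lceil\sqrt{\lambda_+}\,\rceil$ and $g(\lambda)=\mathcal C_j(1-s\lambda/j^2)$. Then $g(0)=1$, and $|g|\le1$ on the interval. On the disc, $|g(\lambda)-1+s\lambda|\le s^2$ and $|1-s\lambda|\le1-2s^2$, so $|g|\le1-s^2$. We take $p_1=fg^{\,l}$ with $l=\lceil9/(s^2\sqrt{\lambda_-})\rceil$.
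\end{proof}

\begin{Remark}
By \eqref{Zbound} with $\nu=1$, the bound \eqref{gmres} holds for all right-hand sides at once if it is multiplied by $\sqrt n\log(3n)$. Some dependence on $n$ is then unavoidable.

To see this, form the direct sum of the problem of Theorem \ref{example} and $\ell h$ copies of its version with $\ell=1$. Perturb it as in case P. Let $F$ contain $h$ copies of the column $h^{-1/2}e_i$ for each $i\le\ell$, and the single column $e_i$ for each $i>\ell$. Then $FF^\top=I$ and $m\le n$. As $h\to\infty$, the perturbation of the first summand tends to zero in probability. So, with probability tending to $1$, the spectrum lies in $|\lambda-1|\le C\sqrt\gamma$, while by continuity the right-hand side of Theorem \ref{example}(a) still gives $\|\fr_k\|\ge2^{-k-1}\|\fr_0\|$ for $k<\ell$. For small $\gamma$ and large $k$ and $\ell$, this violates \eqref{gmres} with $p=(1-\lambda)^k$.
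\end{Remark}

\section{Conclusions}\label{sec:conc}

The eigenvalues of a block-triangular preconditioned multiple saddle-point matrix can misrepresent the convergence of GMRES, but this behaviour is fragile. After a small random perturbation of the leading block, the eigenvalue bound for any fixed polynomial holds for most right-hand sides with a factor independent of the dimension, at the cost of $N$ extra steps. This is so even when the eigenvector condition number grows with the dimension. With a factor of order $n^2$, the bound holds for all polynomials and right-hand sides.

The results concern the perturbed problem in exact arithmetic, and they do not certify an individual unperturbed preconditioner. The constant $C$ grows rapidly with $N$, and the powers of $k$ and $\delta$ have not been optimized. Two questions remain open. The first is whether the polynomial in Theorem \ref{main} may be chosen after the spectrum is known, without a factor that grows with $n$. The second is the true growth of $\kappa_V(T)$ between the bounds of Remark \ref{lower} and Theorem \ref{vectors}.

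\end{document}
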